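# Minimax Regret in Locally Private Reinforcement Learning via Clipped Value Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning with $S$ states, $A$ actions and horizon $H$, where each of $K$ users releases only an $\varepsilon$-locally differentially private message about their trajectory. The optimal regret in this setting has been open, and the best known upper bounds are quadratic in $S$. For $\varepsilon\le 1$ and step-dependent transitions, we show that the minimax regret under sequentially interactive local privacy is $\widetilde\Theta(\min\{HK,\ H^2S\sqrt{AK}/\varepsilon\})$. The upper bound is attained by a polynomial-time model-free algorithm that needs one private bit from each user. Its main component is an estimator that writes the Bellman target as a sum of logarithmically many clipped value increments and privatizes each at its own scale. We also show that regret linear in $S$ remains achievable when all users must run one randomizer fixed in advance.

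## 1 Introduction

We study regret minimization in an unknown Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. In episode $k$ the learner chooses a policy. A new user runs it from a random initial state $x_{k,1}$ and collects rewards $r_{k,1},\dots,r_{k,H}\in[0,1]$. With $V^*$ denoting the optimal value function, the regret of an algorithm $\mathscr A$ over $K$ episodes is

$$
\mathrm R_K(\mathscr A):=\mathbb E\Big[\sum_{k=1}^K\Big(V^*(x_{k,1})-\sum_{h=1}^H r_{k,h}\Big)\Big].
$$

### 1.1 Locally Private Reinforcement Learning

A trajectory may record a course of treatment or a browsing session, which its owner may not want the learner to see. Under local differential privacy (LDP), the user keeps the trajectory and sends the output of a private randomizer. In the standard *sequentially interactive* model, the learner may choose that randomizer using earlier messages (Duchi et al., 2018). A more restrictive model *fixes* one randomizer for all users.

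Garcelon et al. (2021) initiated the study of regret under LDP and identified the dependence $\sqrt K/\varepsilon$. The dependence on the size of the MDP has remained undetermined. Existing algorithms privatize the whole transition table and pay a factor $S^2$, whereas existing lower bounds are at most linear in $S$.

### 1.2 Main Results

We introduce an algorithm, CLIMB, with regret $\widetilde O(H^2S\sqrt{AK}/\varepsilon)$, and we prove a matching lower bound. This determines the sequentially interactive minimax regret in all five parameters, up to logarithms. The table lists the coefficient of $\sqrt K/\varepsilon$ for $\varepsilon\le1$.

| Result | Bound | Randomizer | Transitions |
|---|---|---|---|
| Garcelon et al. (2021) | $\widetilde O(H^3S^2A)$, $\Omega(H\sqrt{SA})$ | fixed | homogeneous |
| Qiao and Wang (2023) | $\widetilde O(H^3S^2A)$ | fixed | step-dependent |
| Richard (2026) | $\widetilde O(H^2S^2\sqrt A)$ | fixed | homogeneous |
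| arXiv:2612.20637 | $\Omega(H^2S)$ | fixed | homogeneous |
| **Theorems 4.1 and 4.2** | $\widetilde\Theta(H^2S\sqrt A)$ | interactive | step-dependent |
| **Theorem 4.3**, history-dependent policies | $\widetilde O(H^{9/2}S\sqrt A)$ | fixed | step-dependent |

A model-free learner avoids the transition table by asking users about its current value function. This creates two difficulties.

First, a message about an old value function cannot be re-evaluated at a new one. The usual remedy in Q-learning is to rely on the most recent $1/H$ fraction of the data, which costs a factor $\sqrt H$. Variance reduction removes this factor in the non-private setting, but only after a burn-in period. Under LDP, the burn-in cost itself scales with $\sqrt K$.

Second, the vector of states visited by a user has Euclidean norm $\sqrt H$. Privatizing visit counts therefore also costs a factor $\sqrt H$.

Our approach rests on three observations.

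1. If the difference of two optimistic value functions is clipped at level $\theta$, its total variance along a trajectory is $O(\theta)$, whatever the horizon. All $H$ steps can then be reported together with noise $\widetilde O(\sqrt\theta/\varepsilon)$.
2. Arrange the value increments on a binary tree over the episodes. Each state–action pair admits clipping levels whose *sum* is polylogarithmic, and for which the clipping error is a small multiple of certain Jensen gaps. These gaps telescope along the trajectory, so the error does not compound over the horizon.
3. The mean of an increment can be located by sign tests, with no visit counts.

With a fixed randomizer, the learner cannot ask about a value function at all. We show that it can instead encode its uncertainty in the user's *actions*, at a regret cost comparable to that uncertainty.

### 1.3 Related Work

**Model-free learning.** Optimistic Q-learning and its $(1+1/H)$ error recursion are due to Jin et al. (2018). Zhang et al. (2020) introduced stage-based updates with a reference value function. We use the idea of estimating differences of monotone value functions from Sidford et al. (2018). Truncating such differences was proposed by Jin et al. (2024), who assume a generative model. Our variance bound is a clipped version of the total variance argument of Azar et al. (2013). Appendix C uses stored continuation policies in the manner of Bai et al. (2020), and mixes Monte Carlo returns with upper and lower value bounds, as do Xu et al. (2021).

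**Multiscale methods.** The dyadic decomposition of time is the one used for private continual counting (Dwork et al., 2010; Chan et al., 2011), although here it serves to reduce variance. Clipping each link at its own level is related to chaining with adaptive truncation (Ossiander, 1987). The telescoping of Jensen gaps is a discrete form of Tanaka's formula.

**Private reinforcement learning.** Chowdhury and Zhou (2022) and Qiao and Wang (2023) give model-based tabular algorithms under LDP. Luyo et al. (2021) treat linear mixture MDPs with messages that depend on the current value function, as ours do.

The closest work is Richard (2026), who determines the rate for $H=1$ up to a $\sqrt{\log A}$ factor and gives the best previous upper bound for general $H$. His model has a fixed randomizer, Markov policies, homogeneous transitions and varying initial distributions. The preprint arXiv:2612.20637 gives a lower bound in that model. Theorem 4.1 saves a factor $S$ over Richard's bound, using interaction and a common initial distribution. Theorem 4.3 saves the same factor within his model for every fixed $H$.

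## 2 Problem Formulation and Preliminaries

### 2.1 Value Functions and Supersolutions

A *node* is $x=(h,s)\in[H]\times[S]$, and a *pair* is $z=(x,a)$. Playing $z$ produces a reward $r$ and a node $x'$ at step $h+1$, whose joint law depends only on $z$. We write $\mathbb E_z$ and $\mathrm{Var}_z$ for this law, and set $\bar r(z)=\mathbb E_z r$ and $Pf(z)=\mathbb E_zf(x')$. Value functions vanish at step $H+1$.

**In the algorithms and upper-bound proofs, rewards are divided by $H$**, so values lie in $[0,1]$. The theorems are stated in the original units.

For a function $V$ on nodes, define its *surplus* at $z=(x,a)$ by $\delta_V(z)=V(x)-\bar r(z)-PV(z)$. For a policy $\pi$ started at any node $x$, telescoping gives

$$
\mathbb E^\pi_x\sum_h\delta_V(z_h)=V(x)-V^\pi(x).\tag{1}
$$

We call $V$ a *supersolution* if $0\le V\le1$ and $\delta_V\ge0$. By (1), every supersolution dominates $V^*$.

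### 2.2 Problem Statement

In each episode the learner selects a policy and a randomizer, using earlier messages and its own coins. The user runs the policy and returns the randomizer's output on the trajectory. Unless stated otherwise, initial states are drawn independently from an unknown distribution $\nu$. We write $V(\nu)=\mathbb E_{x\sim\nu}V(x)$ and assume $A,K\ge2$.

Our algorithms maintain a deterministic greedy policy $\pi_k$. A pair $(x,a)$ is *active* in episode $k$ if $\pi_k(x)=a$, whether or not the user visits $x$. The learner thus knows which pairs are active. If $T_z$ is the number of episodes in which $z$ is active, then

$$
\sum_a\sqrt{T_{(x,a)}}\le\sqrt{AK}\quad\text{for every node }x.\tag{2}
$$

### 2.3 Local Differential Privacy

**Definition 2.1.** A randomizer $\mathcal M$ is $\varepsilon$-LDP if $\Pr(\mathcal M(\omega)\in E)\le e^\varepsilon\Pr(\mathcal M(\omega')\in E)$ for all trajectories $\omega,\omega'$ and events $E$. An algorithm is $\varepsilon$-LDP if every randomizer it can select is $\varepsilon$-LDP.

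We take $\varepsilon\in(0,1]$ and put $c=\tanh(\varepsilon/2)\ge\varepsilon/3$. A bit $B\in\{\pm1\}$ whose conditional mean always lies in $[-c,c]$ is $\varepsilon$-LDP, because $(1+c)/(1-c)=e^\varepsilon$. This remains true when data-independent randomness is released with it.

## 3 Algorithm Description

We first construct the estimator and then describe CLIMB (**CL**ipped **I**ncrements with **M**ultiscale **B**ootstrapping). The parameters are

$$
L=\lceil\log_2K\rceil+1,\qquad \eta=1/K,\qquad \iota=\ln(4SAHLK^4),
$$

$$
R=\sqrt{90L^3},\qquad \sigma=\sqrt{\pi/2}\,R/c,\qquad \beta=\sigma\sqrt{8\iota}.
$$

The set of clipping levels is $\Theta=\{2^{-i}:0\le i<L\}$. Its smallest element is at most $1/K$.

**Splitting the Bellman target.** The algorithm produces nonnegative functions $V_1\ge V_2\ge\cdots$ with $V_1(h,s)=(H-h+1)/H$.

Call an index $j$ a *root* if it is a power of two. For any other $j$, let $j^-$ be obtained by clearing the lowest nonzero binary digit of $j$. The *chain* $\mathcal C(k)$ consists of $k,k^-,(k^-)^-,\dots$, ending at a root. It has at most $L$ elements, all larger than $k/2$.

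For a transition with reward $r$ and next node $x'$, define

$$
Y_j=\begin{cases}1-r-V_j(x')&\text{if $j$ is a root},\\ V_{j^-}(x')-V_j(x')&\text{otherwise}.\end{cases}
$$

Then $Y_j\in[0,1]$ and

$$
r+V_k(x')=1-\sum_{j\in\mathcal C(k)}Y_j.\tag{3}
$$

A *type* is a tuple $(j,\theta)$ with $\theta\in\Theta$, where roots use only $\theta=1$. It is *live* in episode $k$ if $j\in\mathcal C(k)$. At most $L^2$ types are live at once.

For every pair $z$ and type $(j,\theta)$, the learner keeps an interval $[\ell,u]$, initially $[0,\theta]$. It is meant to contain

$$
m_{z,j,\theta}:=\mathbb E_z[Y_j\wedge\theta].
$$

The interval determines a step size and two test points:

$$
w=\min\{\ell+\eta,\ (u-\ell)/3\},\qquad p_1=\ell+w,\qquad p_2=\ell+2w.
$$

**The user's message.** At step $h$, for every live type and $i\in\{1,2\}$, the user computes

$$
v(x_h,j,\theta,i)=\frac{(Y_j\wedge\theta)-p_i}{\sqrt\theta},
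$$

using the transition at step $h$ and the test points of the pair $z_h$.

Let $\tau$ be the first step at which the accumulated sum of squares exceeds $88L^3$, or $\tau=H$ if there is none. The vector $v$ keeps the entries from steps $h\le\tau$ and is zero elsewhere. One step adds at most $2L^2$ to the sum of squares, so $\|v\|_2\le R$ always.

The user applies a Gaussian version of the halfspace randomizer of Duchi et al. (2018). They draw $\xi\sim\mathcal N(0,I)$ and a bit $B\in\{\pm1\}$ with conditional mean

$$
c\,\frac{\|v\|_2}{R}\,\mathrm{sign}\langle\xi,v\rangle,
$$

and send $(\xi,B)$. The learner sets $\widehat v=\sigma B\xi$. The learner may supply $\xi$ itself, in which case the message is one bit.

**Updating the intervals.** Each interval is updated in stages. Consider the interval for $z=(x,a)$ and $(j,\theta)$. Call an episode *relevant* if $z$ is active and the type is live. Let $t$ count the relevant episodes in the current stage, and let $Z_i$ be the sum of $\widehat v(x,j,\theta,i)$ over them.

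- If $Z_1>2\beta\sqrt t$, set $\ell\leftarrow p_1$ and begin a new stage.
- Otherwise, if $Z_2<-2\beta\sqrt t$, set $u\leftarrow p_2$ and begin a new stage.

Let $\widetilde\mu_k(z)$ be the probability, given the past, that user $k$ plays $z$ at a step $h\le\tau$. Using the interval at the start of episode $k$, define the error

$$
e_k(z,j,\theta)=\max\{m_{z,j,\theta}-\ell,\ 2w\}.
$$

**Lemma 3.1.** *The message is $\varepsilon$-LDP. With probability at least $1-1/K$, the following hold for all pairs, types and episodes in which the type is live.*

*(a) The mean $m=m_{z,j,\theta}$ lies in $[\ell,u]$, and $|m-p_i|\le e_k\le\min\{\theta,\,2(m+\eta)\}$ for $i=1,2$.*

*(b) If $t_{z,j}$ is the total number of relevant episodes, then*

$$
\sum_{k:\,j\in\mathcal C(k)}\widetilde\mu_k(z)\,e_k(z,j,\theta)\le30\beta\sqrt{L\,\theta\,t_{z,j}}.
$$

### 3.1 The CLIMB Algorithm

Initialize $Q_0((h,s),a)=(H-h+1)/H$. In episode $k=1,\dots,K$:

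1. For every pair $z$, set
$$
Q_k(z)=\min\Big\{Q_{k-1}(z),\ \Big(1-\sum_{j\in\mathcal C(k)\setminus\{k\}}\max_\theta\ell_{z,j,\theta}\Big)_+\Big\}.
$$
2. Set $V_k(x)=\max_aQ_k(x,a)$, and let $\pi_k$ be greedy for $Q_k$.
3. Initialize the intervals of the types $(k,\theta)$.
4. Send $\pi_k$, the functions $\{V_j:j\in\mathcal C(k)\}$ and the live test points to user $k$.
5. Receive the message and update the relevant intervals.

The running time is polynomial in $S,A,H,K$. CLIMB never chooses a clipping level. It runs all of them and uses the best bound, so the choice is needed only in the analysis.

## 4 Performance Analysis

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$, CLIMB is $\varepsilon$-LDP. For every MDP and initial distribution,*

$$
\mathrm R_K(\mathrm{CLIMB})=O\Big(\frac{H^2S\sqrt{AK}}{\varepsilon}\,L^6\sqrt\iota\Big).
$$

The next result shows that only the logarithmic factors can be improved.

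**Theorem 4.2.** *Let $S,H\ge4$ and $\varepsilon\in(0,1]$. For every sequentially interactive $\varepsilon$-LDP algorithm $\mathscr A$, including those using randomized history-dependent policies, some MDP with a fixed initial state satisfies*

$$
\mathrm R_K(\mathscr A)\ge\frac1{1920}\min\Big\{HK,\ \frac{H^2S\sqrt{AK}}\varepsilon\Big\}.
$$

Without privacy, the minimax regret for large $K$ is $\widetilde\Theta(\sqrt{H^3SAK})$ (Zhang et al., 2020; Domingues et al., 2021). Local privacy therefore multiplies it by $\widetilde\Theta(\sqrt{SH}/\varepsilon)$, with no additional polynomial cost in the number of actions.

Finally, the optimal dependence on $S,A,K,\varepsilon$ does not require changing the randomizer.

**Theorem 4.3.** *There is one $\varepsilon$-LDP randomizer, depending only on $S,H,\varepsilon$, with which a learner can achieve*

- *regret $O(\iota^2H^{9/2}S\sqrt{AK}/\varepsilon)$ using history-dependent policies;*
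- *regret $O(\iota^22^HH^{9/2}S\sqrt{AK}/\varepsilon)$ using randomized Markov policies.*

*Both bounds hold even if each user's initial distribution is chosen adversarially based on earlier episodes.*

The three theorems are proved in Appendices A, B and C.

## 5 Conclusion

We determined the minimax regret of sequentially interactive locally private reinforcement learning for step-dependent tabular MDPs and $\varepsilon\le1$, up to logarithms. For fixed randomizers and for adversarial initial states, our bounds are tight in $S,A,K,\varepsilon$, but we have not determined the dependence on $H$. The optimal horizon dependence of interactive learners in homogeneous MDPs also remains open.

## Appendix A. Regret and Privacy Guarantees

We begin with two lemmas that do not involve privacy. For a function $D\ge0$ on nodes, define the Jensen gap

$$
J_\theta[D](z)=P(D-\theta)_+(z)-\big(PD(z)-\theta\big)_+\ \ge0.
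$$

**Lemma A.1.** *Let $V\ge V'$ be supersolutions, $D=V-V'$ and $\theta\in(0,1]$. For every policy $\pi$ and starting node $x_0$:*

*(a) $\mathbb E^\pi_{x_0}\sum_h\mathrm{Var}_{z_h}(D(x')\wedge\theta)\le3\theta$.*

*(b) $\mathbb E^\pi_{x_0}\sum_h\mathrm{Var}_{z_h}(r+V(x'))\le3$.*

*(c) $\mathbb E^\pi_{x_0}\sum_hJ_\theta[D](z_h)\le V(x_0)-V^\pi(x_0)$.*

*Proof.* For $z=(x,a)$ we have $D(x)-PD(z)=\delta_V(z)-\delta_{V'}(z)$. Hence

$$
-\delta_{V'}(z)\le D(x)-PD(z)\le\delta_V(z).\tag{4}
$$

(a) Put $g=\theta-(D\wedge\theta)=(\theta-D)_+\in[0,\theta]$. Jensen's inequality and (4) give $Pg(z)\ge g(x)-\delta_{V'}(z)$. The inequality $b^2\ge a^2+2a(b-a)$ then gives $(Pg(z))^2\ge g(x)^2-2\theta\delta_{V'}(z)$. Therefore

$$
\mathrm{Var}_z(g(x'))\le P(g^2)(z)-g(x)^2+2\theta\delta_{V'}(z).
$$

Along a trajectory, the first two terms telescope in expectation to at most $\theta^2$. The last contributes at most $2\theta$ by (1).

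(b) The function $g=1-V$ satisfies $Pg(z)\ge g(x)\ge0$. The same telescoping bounds the summed variances of $V(x')$ by 1. The reward variances sum to at most $1/(4H)$. Now use $\mathrm{Var}(X+X')\le2\mathrm{Var}X+2\mathrm{Var}X'$.

(c) The function $\phi(d)=(d-\theta)_+$ is nondecreasing and 1-Lipschitz. By (4),

$$
J_\theta[D](z)\le P\phi(D)(z)-\phi(D(x))+\delta_V(z).
$$

The first two terms telescope to $-\phi(D(x_0))\le0$. Apply (1) to the last. ∎

The next lemma selects the clipping levels. Put $\kappa=4L^3$. For a non-root $j$, define

$$
\Phi_j(z)=\sum_{i\in\mathcal C(j)\setminus\{j\}}\ \sum_{\theta\in\Theta}J_\theta[V_i-V_j](z),
$$

and let $\theta_j(z)$ be the smallest $\theta\in\Theta$ such that

$$
\mathbb E_z(Y_j-\theta)_+\le\Phi_j(z)/\kappa+\eta.\tag{5}
$$

The level $\theta=1$ always qualifies. For roots, put $\Phi_j=0$ and $\theta_j=1$, so that (5) holds for them too.

**Lemma A.2.** *For every nonincreasing sequence $V_1,\dots,V_K$ with values in $[0,1]$ and every pair $z$,*

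$$
\sum_{j\le K}\theta_j(z)=O(L^7).
$$

*Proof.* Fix $\theta\in\Theta$ and call a non-root $j$ *$\theta$-bad* if (5) fails. We count the bad indices.

Set $V_k=V_K$ for $k>K$. Consider the forest of integer intervals obtained by repeatedly halving $(2^e,2^{e+1}]$, for $0\le e<L$. For each non-root $j\le K$, the interval $(j^-,j]$ belongs to this forest.

Call $(a,b]$ *heavy* if $P(V_a-V_b)(z)>\theta$, and *light* otherwise. Intervals of the same length are disjoint, and the total decrease of $PV_k(z)$ is at most 1. So there are at most $L/\theta$ heavy intervals. A maximal light interval is either at the top of a tree or is a child of a heavy interval. There are thus at most $3L/\theta$ maximal light intervals.

Fix a maximal light interval $(a,b]$ and a length. Let $j_1<\dots<j_n<b$ be the bad indices whose intervals $(j^-,j]$ have this length and lie in $(a,b]$. Define

$$
\psi(j)=P(V_a-V_j-\theta)_+(z).
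$$

The length $b-a$ is a power of two dividing $a$, so $a\in\mathcal C(j)$ whenever $a<j<b$. Lightness gives $P(V_a-V_j)(z)\le\theta$ for these $j$. Consequently,

$$
\psi(j)=J_\theta[V_a-V_j](z)\le\Phi_j(z).
$$

Put $j_0=a$. Since $j_{q-1}\le j_q^-$, we have $V_a-V_{j_q}\ge(V_a-V_{j_{q-1}})+Y_{j_q}$. The map $d\mapsto(d-\theta)_+$ is nondecreasing and superadditive on $[0,\infty)$. Using that $j_q$ is bad,

$$
\psi(j_q)\ge\psi(j_{q-1})+\mathbb E_z(Y_{j_q}-\theta)_+\ge\psi(j_{q-1})+\psi(j_q)/\kappa+\eta.
$$

Hence $1\ge\psi(j_n)\ge\eta(1+1/\kappa)^{n-1}$, which gives $n\le1+2\kappa L$.

Every interval $(j^-,j]$ is heavy or lies in a maximal light interval. Allowing for $L$ lengths and for the endpoint $j=b$, the number of $\theta$-bad indices is at most

$$
\frac L\theta+\frac{3L}\theta\big(1+L(1+2\kappa L)\big)=O(\kappa L^3/\theta).
$$

Finally, if $j$ is not a root and $\theta_j(z)>\min\Theta$, then $j$ is $(\theta_j(z)/2)$-bad. Therefore

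$$
\sum_j\theta_j(z)\le L+K\min\Theta+\sum_{\theta\in\Theta}2\theta\cdot O(\kappa L^3/\theta)=O(L^7).\qquad∎
$$

### Proof of Lemma 3.1

**Step 1: Privacy and concentration.** The bound $\|v\|_2\le R$ holds for every trajectory and every state of the learner. So the conditional mean of $B$ lies in $[-c,c]$, which proves privacy.

For $v\ne0$ we have $\mathbb E[\xi\,\mathrm{sign}\langle\xi,v\rangle]=\sqrt{2/\pi}\,v/\|v\|_2$. It follows that $\mathbb E[\widehat v\mid v]=v$, and this also holds for $v=0$.

The event $h\le\tau$ is determined before the transition at step $h$. In a relevant episode, the coordinate $X=\widehat v(x,j,\theta,i)$ therefore has conditional mean

$$
\widetilde\mu_k(z)(m-p_i)/\sqrt\theta.
$$

Moreover, $|X|$ is distributed as the absolute value of an $\mathcal N(0,\sigma^2)$ variable. By symmetrization, conditionally on the past,

$$
\mathbb Ee^{\lambda(X-\mathbb EX)}\le\mathbb E\cosh(2\lambda X)=e^{2\lambda^2\sigma^2}.
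$$

Whether an episode is relevant is known before it starts. So the centered sum over the first $t$ relevant episodes from a fixed starting episode exceeds $\beta\sqrt t$ in absolute value with probability at most $2e^{-\iota}$.

There are at most $2SAHLK^3$ choices of $z,j,\theta,i$, starting episode and $t$. With probability at least $1-1/K$, at all times in all stages,

$$
\big|Z_i-N(m-p_i)/\sqrt\theta\big|\le\beta\sqrt t,\tag{6}
$$

where $N$ is the sum of $\widetilde\mu_k(z)$ over the stage so far. Assume (6) from now on.

**Step 2: Validity of the intervals.** By (6), the first update rule can fire only if $m>p_1$, and the second only if $m<p_2$. So $m\in[\ell,u]$ throughout. The other claims in (a) follow from $p_i\in[\ell,\ell+2w]$, $2w\le\theta$ and $w\le\ell+\eta\le m+\eta$.

**Step 3: The number of stages.** Each update either doubles $\ell+\eta$ or multiplies $u-\ell$ by at most $2/3$. The first can happen at most $\log_2(K+1)\le L$ times.

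When a rule fires, (6) gives $u-\ell\ge|m-p_i|\ge\beta\sqrt{\theta t}/N\ge\theta/K$. So the second can happen at most $1+\log_{3/2}K\le1+2L$ times. There are at most $5L$ stages.

**Step 4: The cost of a stage.** The error $e=e_k$ is constant within a stage. We claim that

$$
\max\{m-p_1,\ p_2-m\}\ge e/4.
$$

The two terms sum to $w$, which proves the claim when $e=2w$. Otherwise $e=m-\ell>2w$, and $m-p_1\ge e/2$.

Consider a stage with $t\ge1$ relevant episodes, and let $N'$ be the value of $N$ before its last episode. Neither rule had fired by then, so (6) gives $N'e/4\le3\beta\sqrt{\theta t}$. The last episode adds at most $e\le\theta$. The stage therefore contributes at most $13\beta\sqrt{\theta t}$. Cauchy–Schwarz over at most $5L$ stages proves (b). ∎

### Proof of Theorem 4.1

Privacy is part of Lemma 3.1. For the regret, fix a run on which the conclusions of that lemma hold. Below, $\mathbb E_k$ and $\Pr_k$ refer to a fresh trajectory of $\pi_k$ from $\nu$, with the learner's state in episode $k$ held fixed.

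**Step 1: Optimism.** We show by induction that $Q_k\ge\bar r+PV_k$. This holds for $k=1$.

For $k>1$, the first term in the update satisfies $Q_{k-1}\ge\bar r+PV_{k-1}\ge\bar r+PV_k$. The second is at least $\bar r+PV_k$ by (3), because $\ell_{z,j,\theta}\le\mathbb E_zY_j$ and $Y_k\ge0$. So every $V_k$ is a supersolution.

Write $\delta_k=\delta_{V_k}$ and

$$
\Sigma:=\sum_k\big(V_k(\nu)-V^{\pi_k}(\nu)\big)=\sum_k\mathbb E_k\sum_h\delta_k(z_h).
$$

Since $V_k\ge V^*$, it suffices to bound $\Sigma$.

**Step 2: Decomposing the surplus.** Let $z=(x,a)$ be active in episode $k$, so that $V_k(x)=Q_k(z)$. The new types $(k,\theta)$ have $\ell=0$. The update rule, (3) and (5) give

$$
\delta_k(z)\le\sum_{j\in\mathcal C(k)}\big(\mathbb E_zY_j-\ell_{z,j,\theta_j(z)}\big)\le\sum_{j\in\mathcal C(k)}\Big(e_k(z,j,\theta_j(z))+\frac{\Phi_j(z)}\kappa+\eta\Big).
$$

We use this bound at steps $h\le\tau$. By (1) and the Markov property, the expected surplus after step $\tau$ is at most $\Pr_k(\tau<H)$. Thus

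$$
\Sigma\le E_1+E_2+E_3+HL,\tag{7}
$$

where

$$
E_1=\sum_{k,z}\sum_{j\in\mathcal C(k)}\widetilde\mu_k(z)\,e_k(z,j,\theta_j(z)),
$$

$$
E_2=\frac1\kappa\sum_k\sum_{j\in\mathcal C(k)}\mathbb E_k\sum_h\Phi_j(z_h),\qquad E_3=\sum_k\Pr\nolimits_k(\tau<H).
$$

**Step 3: Bounding the estimation error $E_1$.** Each chain has at most $L$ elements, so $\sum_jt_{z,j}\le LT_z$. Lemma 3.1(b) holds for all types simultaneously, so it applies to the levels $\theta_j(z)$. By Cauchy–Schwarz, Lemma A.2 and (2),

$$
E_1\le30\beta\sqrt L\sum_z\Big(\sum_j\theta_j(z)\Big)^{1/2}(LT_z)^{1/2}=O\big(\beta L^{9/2}SH\sqrt{AK}\big).
$$

**Step 4: Bounding the clipping error $E_2$.** For each $k$, the sum $\sum_{j\in\mathcal C(k)}\Phi_j$ has at most $L^3$ terms of the form $J_\theta[V_i-V_j]$. In each term $i\in\mathcal C(k)$, so $V_i\le V_{\lceil k/2\rceil}$. Lemma A.1(c) gives

$$
E_2\le\frac{L^3}\kappa\sum_k\big(V_{\lceil k/2\rceil}(\nu)-V^{\pi_k}(\nu)\big).
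$$

Each index occurs at most twice as $\lceil k/2\rceil$. Hence

$$
E_2\le\frac14\Big(2\sum_k(V_k-V^*)(\nu)+\sum_k(V^*-V^{\pi_k})(\nu)\Big)\le\frac\Sigma2.
$$

**Step 5: Bounding the truncation error $E_3$.** Fix $k$ and a live type. At step $h$, let

$$
X_h=\big((Y_j\wedge\theta)-m_{z_h,j,\theta}\big)^2/\theta\in[0,1].
$$

By Lemma A.1(a) for non-roots and (b) for roots, the expected sum of the remaining $X_h$ is at most 3 after any partial trajectory.

Split the steps into consecutive groups, closing a group when its sum exceeds 6. A closed group has sum at most 7. By Markov's inequality, each new group closes with conditional probability at most $1/2$. Therefore $\Pr_k(\sum_hX_h>21L)\le2^{-3L}$. The probability that this happens for any live type is at most $L^22^{-3L}\le1/K$.

Outside that event, $|m-p_i|\le e_k$ implies

$$
\|v\|_2^2\le84L^3+4\sum_{h\le\tau}\ \sum_{(j,\theta)\text{ live}}e_k(z_h,j,\theta)^2/\theta.
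$$

If $\tau<H$, then $\|v\|_2^2>88L^3$, so the double sum exceeds 1. Markov's inequality gives

$$
E_3\le1+\sum_z\sum_{(j,\theta)}\ \sum_{k:\,j\in\mathcal C(k)}\widetilde\mu_k(z)\,e_k(z,j,\theta)^2/\theta.
$$

By Lemma 3.1(a), $e_k/\sqrt\theta\le\sqrt{e_k}\le\sqrt{2(\mathbb E_zY_j+\eta)}$. By Lemma 3.1(b), the innermost sum is then at most

$$
30\beta\sqrt{2L(\mathbb E_zY_j+\eta)\,t_{z,j}}.
$$

There are at most $L$ roots. For each of at most $L$ lengths, the non-root increments over intervals $(j^-,j]$ of that length sum to at most 1. Thus $\sum_j(\mathbb E_zY_j+\eta)\le3L$. Summing over the $L$ clipping levels and using Cauchy–Schwarz and (2),

$$
E_3=O\big(\beta L^{5/2}SH\sqrt{AK}\big).
$$

**Step 6: The regret bound.** Substitute Steps 3–5 into (7) and move $\Sigma/2$ to the left. Since $\beta=O(L^{3/2}\sqrt\iota/\varepsilon)$,

$$
\Sigma=O\big(L^6\sqrt\iota\,SH\sqrt{AK}/\varepsilon\big).
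$$

The failure event of Lemma 3.1 adds at most 1 to the expected normalized regret. Multiplying by $H$ restores the original units. ∎

## Appendix B. The Lower Bound

We prove Theorem 4.2 in the original reward units. The waiting state in the construction follows Domingues et al. (2021).

We use Theorem 1 of Duchi et al. (2018): if an $\varepsilon$-LDP randomizer maps input laws $P_0,P_1$ to output laws $M_0,M_1$, then

$$
\mathrm{KL}(M_0\|M_1)\le4(e^\varepsilon-1)^2\,\mathrm{TV}(P_0,P_1)^2.
$$

For $\varepsilon\le1$, the coefficient is at most $12\varepsilon^2$.

**Step 1: The instances.** There is a waiting state, two absorbing states called good and bad, and $S-3$ decision states. Put $n=\lfloor H/2\rfloor$ and $M=n(S-3)\ge HS/12$.

The user starts in the waiting state. At step $h\le n$, regardless of the action, a waiting user moves to a uniformly random decision state with probability $1/(n-h+1)$ and otherwise stays. Each of the $M$ decision nodes at steps $2,\dots,n+1$ is therefore reached with probability $1/M$.

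An instance assigns a label $\alpha_x\in\{0\}\cup[A]$ to each decision node. Action $a$ at $x$ leads to the good state with probability $\frac12+\Delta\mathbf 1\{a=\alpha_x\}$, and to the bad state otherwise, where

$$
\Delta=\min\Big\{\frac12,\ \frac M{10\varepsilon}\sqrt{\frac AK}\Big\}.
$$

The good state pays 1 at each of the $H-n-1\ge H/4$ steps from $n+2$ onward. All other rewards are zero.

Let $p_k(a\mid x)$ be the probability that the $k$th policy plays $a$, given arrival at $x$. The law of the trajectory before arrival does not depend on $\alpha$, so $p_k$ is a function of the policy alone. Put $N_{x,a}=\sum_kp_k(a\mid x)$. For $\alpha\in[A]^M$,

$$
\mathrm R_K\ge\frac{H\Delta}{4M}\sum_x\big(K-\mathbb E_\alpha N_{x,\alpha_x}\big).\tag{8}
$$

**Step 2: Information about one node.** Fix $x$ and the labels of all other nodes. Let $\mathbb P_a$ be the joint law of the learner's coins and the messages when $\alpha_x=a$.

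Given the $k$th policy, the trajectory laws for labels $0$ and $a$ have total variation distance at most $\Delta p_k(a\mid x)/M$. The chain rule and $p_k^2\le p_k$ give

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le12\varepsilon^2\Delta^2M^{-2}\,\mathbb E_0N_{x,a}.
$$

Since $\sum_aN_{x,a}=K$, the inequalities of Pinsker and Jensen yield

$$
\frac1A\sum_{a\in[A]}\mathbb E_aN_{x,a}\le\frac KA+K\sqrt{\frac{6\varepsilon^2\Delta^2K}{M^2A}}\le\frac{3K}4.
$$

**Step 3: Averaging.** Averaging (8) over uniform $\alpha\in[A]^M$ shows that some instance has regret at least $H\Delta K/16$. Substituting $\Delta$ and $M\ge HS/12$ proves the theorem. ∎

## Appendix C. Learning with a Fixed Randomizer

We prove both parts of Theorem 4.3 together, with normalized rewards. Put $\lambda=1$ for the history-dependent version and $\lambda=2$ for the Markov version. Also put

$$
\rho=1+1/H,\qquad \zeta(t)=\big(6H\sqrt{t\iota}+7H^2\iota\big)/c.
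$$

We may assume $K\ge H^3A$, since otherwise the trivial bound $HK$ suffices.

**The randomizer.** Draw $g\in[H]$, $i\in\{0,1,2\}$ and $\xi\in\{\pm1\}^S$ uniformly and independently. Define

$$
f_0=1,\qquad f_1=\sum_{h\ge g}r_h,\qquad f_2=\mathbf 1\{g<H,\ a_{g+1}=1\}.
$$

Output $(g,i,\xi,B)$, where $B\in\{\pm1\}$ has conditional mean $c\,\xi(s_g)f_i$. This randomizer is $\varepsilon$-LDP.

**The learner's state.** The learner keeps bounds $\overline Q(z)$ and $\underline Q(z)$, initially 1 and 0. At the start of episode $k$, let $\pi_k$ be greedy for $\overline Q_k$. Define

$$
U_k(x)=\max_a\overline Q_k(x,a)-\max_a\underline Q_k(x,a),
$$

clipped to $[0,1]$, with $U_k=0$ at step $H+1$.

The *safe policy* $\widehat\pi_k$, started at $x$, first plays an action $a$ maximizing $\underline Q_k(x,a)$. If $\lambda=2$, it keeps acting greedily for $\underline Q_k$. If $\lambda=1$, it continues with a policy stored at $(x,a)$, which is initially arbitrary.

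The active episodes of each pair are divided into stages $n=1,2,\dots$. For $z$ active in episode $k$, let $j(k,z)$ be the first episode of its current stage if $\lambda=1$, and let $j(k,z)=k$ if $\lambda=2$.

**An episode.** The learner draws $h_k\in[H]$ and $b\in\{0,1,2\}$ uniformly. The user follows $\pi_k$ through step $h_k$. Let $z$ be the pair played at that step, $x'$ the next node, and $j=j(k,z)$.

If $b\ne0$, then with probability $U_j(x')$ the user plays action $b$ at $x'$ and runs $\widehat\pi_j$ afterward. In all other cases the user runs $\widehat\pi_j$ from $x'$. For $\lambda=2$, this is a randomized Markov policy.

For an active pair $z=((h,s),a)$, the learner puts $X=9H^2c^{-1}B\,\xi(s)\mathbf 1\{g=h_k=h\}$ and records

$$
X\mathbf 1\{i=0,b=0\},\qquad X\mathbf 1\{i=1,b=0\},\qquad X\mathbf 1\{i=2\}\big(\mathbf 1\{b=1\}-\mathbf 1\{b=2\}\big).
$$

Let $\widehat N,\widehat Y,\widehat U$ be their respective sums over the $t$ episodes of the current stage.

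**Updates.** Stage $n$ ends as soon as $\widehat N\ge\rho^n+\zeta(t)$. The learner then sets

$$
\widehat y=\widehat Y/\widehat N,\qquad\widehat u=\widehat U/\widehat N,\qquad d=2\zeta(t)/\rho^n,
$$

$$
\overline q=\widehat y+\widehat u+2d,\qquad \underline q=\widehat y-d-(\lambda-1)(\widehat u+d).
$$

It updates $\overline Q(z)\leftarrow\min\{\overline Q(z),\overline q\}$ and $\underline Q(z)\leftarrow\max\{\underline Q(z),\underline q\}$. If $\lambda=1$ and $\underline Q(z)$ increases, it stores at $z$ the policy $\widehat\pi_j$ used in that stage.

### Proof of Theorem 4.3

**Step 1: The estimates.** Let $\mu_k(z)$ be the probability that $\pi_k$ plays $z$, starting from user $k$'s initial distribution. With $j=j(k,z)$, put

$$
y_k(z)=\bar r(z)+PV^{\widehat\pi_j}(z),\qquad u_k(z)=PU_j(z).
$$

The three recorded quantities have conditional means $\mu_k$, $\mu_ky_k$ and $\mu_ku_k$. For the third, note that the probability of playing action 1 at $x'$ is larger under $b=1$ than under $b=2$ by exactly $U_j(x')$.

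After centering, each quantity has magnitude at most $10H^2/c$ and conditional variance at most $18H^2/c^2$. By the martingale Bernstein inequality, a centered sum over $t$ consecutive active episodes exceeds $\zeta(t)$ in magnitude with probability at most $2e^{-\iota}$. A union bound over at most $3SAHK^2$ choices shows that all these bounds hold with probability at least $1-1/K$. We work on this event.

Fix $z$. Let $t_n$ be the length of stage $n$, let $\zeta_n=\zeta(t_n)$, and let $N_n$ be the sum of $\mu_k(z)$ over the stage. The stopping rule gives

$$
N_n\le\rho^n+3\zeta_n,\qquad\text{and}\qquad N_n\ge\rho^n\ \text{ if the stage is completed}.\tag{9}
$$

For a completed stage, let $\bar y_n,\bar u_n\in[0,1]$ be the $\mu_k$-weighted averages of $y_k,u_k$. Then $|\widehat Y-\bar y_n\widehat N|\le2\zeta_n$, so $|\widehat y-\bar y_n|\le d$. Likewise, $|\widehat u-\bar u_n|\le d$.

**Step 2: Validity of the bounds.** We prove by induction on $k$ that

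$$
\overline Q_k\ge Q^*,\qquad\underline Q_k\le Q^*,\qquad V^{\widehat\pi_k}\ge\max_a\underline Q_k.\tag{10}
$$

These hold initially, and they imply $V^*-V^{\widehat\pi_k}\le U_k$. Thus $y_k\le Q^*\le y_k+u_k$ in every episode covered by the induction hypothesis. Averaging over a completed stage gives $\underline q\le Q^*(z)\le\overline q$, which proves the first two claims.

If $\lambda=1$, then $y_k$ is constant during the stage and is at least $\underline q$. So the stored policy attains the recorded lower bound, which proves the third claim.

If $\lambda=2$, then $U_k$ is nonincreasing in $k$, so every later episode $k$ satisfies

$$
\underline q\le\bar y_n-\bar u_n\le Q^*(z)-PU_k(z).
$$

Hence $\underline Q_k\le(Q^*-PU_k)_+$. Now use backward induction on $h$. If $V^*-V^{\widehat\pi_k}\le U_k$ at step $h+1$, then $Q^{\widehat\pi_k}\ge(Q^*-PU_k)_+\ge\underline Q_k$ at step $h$. This gives the third claim at step $h$ and completes the proof of (10).

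**Step 3: Summing the widths.** Let $W_k=\overline Q_k-\underline Q_k\in[0,1]$. For an active pair $z=(x,a)$, both $U_k(x)$ and $V^*(x)-Q^*(z)$ are at most $W_k(z)$.

During stage $n\ge2$ of $z$, the previous update gives

$$
W_k(z)\le\lambda\bar u_{n-1}+12\zeta_{n-1}/\rho^{n-1}.
$$

By monotonicity, $\bar u_{n-1}\le PU_k(z)$ for every $k$ in stage $n-2$. Together with (9) and $W_k\le1$, this gives, for $n\ge3$,

$$
\sum_{k\in\text{stage }n}\mu_k(z)W_k(z)\le3\zeta_n+24\zeta_{n-1}+\lambda\rho^2\sum_{k\in\text{stage }n-2}\mu_k(z)PU_k(z).
$$

For $n\le2$, the left side is at most $4\zeta_n$.

By (9), a pair has at most $3H\iota$ stages. Cauchy–Schwarz and (2) bound the sum of $\zeta_n$, over all stages of all pairs at one step, by

$$
\mathcal E=O\big(\iota^2S(H^{3/2}\sqrt{AK}+H^3A)/\varepsilon\big)=O\big(\iota^2SH^{3/2}\sqrt{AK}/\varepsilon\big).
$$

Let $\mathcal W_h=\sum_k\sum_{z\text{ at step }h}\mu_k(z)W_k(z)$, with $\mathcal W_{H+1}=0$. Summing over stages and pairs gives

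$$
\mathcal W_h\le\lambda\rho^2\mathcal W_{h+1}+28\mathcal E.
$$

Since $\rho^{2H}\le e^2$, we obtain $\mathcal W_h=O(\lambda^HH\mathcal E)$.

**Step 4: The regret bound.** By (1) applied to $V^*$, the steps through $h_k$ lose at most $\sum_z\mu_k(z)W_k(z)$ in episode $k$.

Afterward, the deviation to action $b$ has probability at most $U_j(x')$ and loses at most 1. The safe policy loses at most $U_j(x')$. So these later steps lose at most $2\sum_z\mu_k(z)u_k(z)$.

For $k$ in stage $n\ge2$ and $k'$ in stage $n-1$, we have $u_k(z)\le PU_{k'}(z)$. The first stage contributes at most $4\zeta_1$. Using (9) as before,

$$
\sum_k\sum_{z\text{ at step }h}\mu_k(z)u_k(z)\le\rho\,\mathcal W_{h+1}+4\mathcal E.
$$

Summing over $h$, the normalized regret is $O(\lambda^HH^2\mathcal E)$. The failure event adds at most 1. Multiplying by $H$ gives $O(\iota^2\lambda^HH^{9/2}S\sqrt{AK}/\varepsilon)$, which proves both bounds. ∎
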